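# On Price Taking and Strategic Bidding in Replicated Fisher Markets: Sharp Complexity Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for Fisher markets treat buyers as price takers, on the grounds that price taking is nearly optimal in a large market. We determine how far an efficient algorithm can improve on this approximation. We study the trading post game with $r\ge2$ copies of every buyer. Utilities are concave and homogeneous of degree one, there is no social influence, and buyers bid only on goods they value. Up to an arbitrarily small error, the competitive equilibrium leaves no profitable deviation when moving money between goods costs a fee of $1/(r-1)$. Without a fee, it leaves a relative gain of at most $1/(4(r-1))$. We prove that computing an equilibrium for any smaller fee is PPAD-hard, and so is computing a $c_0/r$-Nash equilibrium for an absolute constant $c_0>0$.

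For smooth utilities, we formulate the game as a variational inequality and locate the boundary of tractability exactly. Suppose that each buyer's elasticities of substitution lie within a factor $(\sqrt r+\sqrt{r-1})^4$ of each other. Then the symmetric Nash equilibrium is unique and attracts a continuous-time bid dynamics. If gradients can be evaluated efficiently, an $\eta$-Nash equilibrium can be computed in time polynomial in the input size and $\log(1/\eta)$. For every larger factor the problem is PPAD-hard at inverse-polynomial accuracy, even for two-level CES utilities.

## 1 Introduction

Economics inherited two accounts of price formation from the nineteenth century. Cournot's traders know that their actions move prices, whereas Walras's traders take prices as given. The second account became general equilibrium theory [2]. The trading post game of Shapley and Shubik [23] allows the two to be compared: buyers bid money on goods, and each good is divided in proportion to the bids. Classical results show that strategic effects fade as a market is replicated [13, 21, 22]. This is the usual justification for studying the competitive equilibrium (CE).

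Computing a CE is PPAD-hard in general, even in Fisher markets [7, 25], and non-monotone demand is a general source of hardness in exchange markets [6]. The main exception is the Fisher market with continuous, concave utilities that are homogeneous of degree one (CCH). Its equilibria solve the Eisenberg–Gale program [14], and simple bid dynamics reach them in important cases [4, 8]. Zhao et al. [26] extended this theory to social influence. Datar [10] went beyond homogeneity with a variational inequality (VI) built from normalized marginal utilities, and used it to analyze learning in the trading post. All of these algorithms assume that buyers ignore their effect on prices.

Less is known about computation when buyers anticipate that effect. For one good and quasi-linear utilities, the Nash equilibrium solves a convex program with modified utilities [19]. With budgets and several goods, Feldman et al. [15] exhibited multiple equilibria and studied convergence by simulation. Brânzei et al. [5] and Cole and Tao [9] proved welfare guarantees. Ghosh [16] proved convergence of continuous best-response dynamics for several ranges of CES preferences, some under a bound on market shares, and gave cycling examples for others. Discrete winner-take-all Blotto games are PPAD-hard [3], but they have no competitive limit of this kind.

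In this work, we examine the price-taking assumption where it seems safest: the CE is easy to compute and every buyer is small. With $r$ copies of each buyer, the CE approximates a Nash equilibrium with an error of order $1/r$. It is natural to expect that a perturbed convex program, or a learning rule that accounts for price impact, would remove most of this error. We show that in general no efficient method does, unless PPAD is tractable. We also identify exactly how much regularity of preferences makes the correction possible.

## 2 Our Contributions

Throughout, utilities are CCH and depend only on the buyer's own bundle, and buyers bid only on goods they value. Put

$$\epsilon_r=\frac1{r-1},\qquad \eta_r=(\sqrt r-\sqrt{r-1})^2\le\frac1{4(r-1)},\qquad \kappa_r=(\sqrt r+\sqrt{r-1})^4 .$$

We first show that price taking marks the limit of efficient approximation. The CE is an equilibrium when moving money carries a fee $\epsilon_r$, and it is an $\eta_r$-Nash equilibrium (Theorem 1, which is classical in substance). For every $r\ge2$, every smaller fee is PPAD-hard, and so is accuracy $c_0/r$ without a fee (Theorem 2). The first threshold is exact, and the second is tight up to an absolute constant. We know of no earlier lower bound for the trading post game in which all buyers are small and the CE itself is tractable.

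We then extend the VI of [10] to strategic buyers with smooth utilities. Its operator is strictly monotone if each buyer's elasticities of substitution lie within a factor $\kappa_r$ (Theorem 3). This gives a unique symmetric equilibrium, a polynomial-time algorithm when gradients can be evaluated (Theorem 4), and convergent bid dynamics (Theorem 6). For every factor above $\kappa_r$, the problem is PPAD-hard at inverse-polynomial accuracy (Theorem 5). Thus about $\sqrt\kappa/4$ copies of each buyer are necessary and sufficient for tractability at elasticity ratio $\kappa$.

We borrow several tools. The normalization of the operator and the Lyapunov function come from [10]. Discounting marginal utilities by market share is the device of [19]. The angle estimate in Theorem 3 goes back to [18, 24]. Our reductions start from Pure-Circuit [11], and auxiliary buyers who regulate prices appear in [6, 7, 25].

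## 3 Preliminaries

### 3.1 Replicated Fisher Market

There are $N$ buyer types and $K$ goods. Type $n$ has a budget $B_n>0$, a set $\mathcal K_n$ of goods, and a nonzero CCH utility $U_n:\mathbb R_+^{\mathcal K_n}\to\mathbb R_+$. Every good belongs to some $\mathcal K_n$. The market contains $r\ge2$ buyers of each type and $r$ units of each good. We write

$$\mathcal B=\sum_nB_n,\qquad e_n(p)=\min\{p\cdot x:U_n(x)\ge1\}.$$

Let $\mathcal C$ be the set of allocations $(x_{nk})_{k\in\mathcal K_n}\ge0$ with $\sum_nx_{nk}=1$ for all $k$. Let $\mathcal C_\nu$ be its subset on which every $x_{nk}\ge\nu$.

### 3.2 The Trading Post Game

A buyer $a$ of type $n$ places bids $b_{ak}\ge0$ on the goods in $\mathcal K_n$, with total at most $B_n$. Prices and allocations are

$$p_k=\frac1r\sum_ab_{ak},\qquad x_{ak}=\frac{b_{ak}}{p_k},$$

with $x_{ak}=0$ if $p_k=0$. Bids on worthless goods are excluded, a convention also considered in [12]. A profile is *symmetric* if buyers of the same type bid alike.

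Suppose that some other buyer bids on good $k$. To change her holding from $x_k$ to $x'_k<r$, a buyer must change her bid by

$$b'_k-b_k=p_k\,(x'_k-x_k)\,m(x'_k),\qquad m(t)=\frac1{1-t/r}.\tag{1}$$

Note that $m(1)=1+\epsilon_r$.

**Definition 1.** A bid profile is an *$(\epsilon,\eta)$-equilibrium* if no buyer, with budget $B$ and bids $b$, can multiply her utility by more than $1+\eta$ using bids $b'$ such that

$$(1+\epsilon)\sum_k(b'_k-b_k)^+\le\sum_k(b_k-b'_k)^++\Big(B-\sum_kb_k\Big).\tag{2}$$

A $(0,\eta)$-equilibrium is called an *$\eta$-Nash equilibrium*.

Thus $\epsilon$ is a fee on newly placed money. For $\epsilon=0$ we have the usual multiplicative approximation. For $\eta=0$ and differentiable utilities we have the well-supported notion: every good on which a buyer bids has a marginal return within a factor $1+\epsilon$ of the best. We use three elementary facts.

- **Existence.** These equilibria exist for every $\eta>0$. Requiring all bids to be at least $\nu$ gives a continuous concave game. An unrestricted deviation $b'$ can be replaced by $(1-K\nu/B)b'+\nu\mathbf 1$, which keeps a fraction $1-K\nu/B$ of its utility.
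- **Positivity.** Every buyer has positive utility in such an equilibrium, because $b'=b/2+t\mathbf 1$ satisfies (2) for small $t>0$.
- **Robustness.** Changing utilities by a factor $1+O(\eta)$ turns an $(\epsilon,\eta)$-equilibrium into an $(\epsilon,O(\eta))$-equilibrium.

### 3.3 Threshold Systems

A *threshold system* is a loopless directed graph on a set $V$, with in- and out-degrees at most two, together with affine functions

$$\ell_v(y)=\chi_v+\sum_{v'\to v}\chi_{vv'}\,y_{v'},\qquad \chi_v\in\{\tfrac12,-\tfrac13,-\tfrac23\},\quad\chi_{vv'}\in\{-1,1\}.$$

A *solution* is a point $y\in[0,1]^V$ such that, for every $v$,

$$\ell_v(y)\ge\tfrac1{10}\ \Rightarrow\ y_v\ge\tfrac{19}{20},\qquad \ell_v(y)\le-\tfrac1{10}\ \Rightarrow\ y_v\le\tfrac1{20}.$$

**Lemma 1** (after [11]). *Solving a threshold system is PPAD-hard.*

*Proof.* Appendix A.1.

## 4 Competitive Equilibrium as an Approximate Nash Equilibrium

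**Theorem 1.** *Suppose that each $U_n$ and $e_n$ can be evaluated to any relative precision in polynomial time. For every $\eta>0$, one can compute a symmetric profile that is both an $(\epsilon_r,\eta)$-equilibrium and an $(\eta_r+\eta)$-Nash equilibrium. The running time is polynomial in the input size and $\log(1/\eta)$. The profile is the spending at an approximate CE.*

*Proof.* Appendix A.2.

A *two-activity utility* has the form

$$U(x)=\max\{t_0+t_1:\ t_0,t_1\ge0,\ t_0w^0+t_1w^1\le x\}$$

for nonzero vectors $w^0,w^1\ge0$. It is CCH with $e(p)=\min_jp\cdot w^j$, so Theorem 1 applies to it.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. For every integer $r\ge2$ and rational $\delta\in(0,1]$, computing a*

$$\big((1-\delta)\epsilon_r,\ c_0\delta^3\epsilon_r\big)\text{-equilibrium}$$

*is PPAD-hard. This holds even when all budgets are equal and every type has a two-activity utility on at most six goods.*

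*Proof.* Appendix A.4.

The profile to be computed need not be symmetric, and the hard market depends on $r$. Taking $\delta=1$ gives the statement about Nash equilibria.

**Corollary 1.** *Unless PPAD is solvable in polynomial time, no polynomial-time algorithm or learning rule guarantees a $c_0/r$-Nash equilibrium for all two-activity utilities. Price taking guarantees accuracy $1/(4(r-1))$.*

The mechanism is as follows. A buyer who anticipates her price impact prefers to spread her purchases over two goods rather than take a full share of one. The benefit has order $1/r$ and is proportional to the price. So a buyer who can spread only one of two requirements spreads the expensive one. When goods are complements, a change in demand of order $1/r$ decides which of them is expensive. A weak incentive therefore produces a large price change elsewhere, which creates the next incentive.

## 5 Monotonicity and Uniqueness for Strategic Buyers

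### 5.1 Variational Inequality Formulation

Let $U$ be twice continuously differentiable, with positive partial derivatives, on the open orthant. At a bundle $x>0$ define

$$s_k=\frac{x_k\,\partial_kU}{U},\qquad Q_x(d)=-\frac1U\sum_{k,l}x_kx_l\,d_kd_l\,\partial_{kl}U .$$

By Euler's identity, $s$ is a probability vector. Differentiation gives

$$\frac{d^2}{dt^2}\log U\big((x_ke^{td_k})_k\big)\Big|_{t=0}=\operatorname{Var}_s(d)-Q_x(d).\tag{3}$$

**Definition 2.** Such a utility has *elasticity ratio at most $\kappa$* if there are constants $0<\underline\sigma\le\overline\sigma\le\kappa\underline\sigma$ such that, for all $x>0$ and all $d$,

$$\operatorname{Var}_s(d)/\overline\sigma\le Q_x(d)\le\operatorname{Var}_s(d)/\underline\sigma .$$

The constants may differ between types, and they do not depend on the units of the goods. A CES utility with elasticity $\sigma$ has $Q_x=\operatorname{Var}_s/\sigma$, so its ratio is one. For a two-level CES utility with disjoint nests, (3) gives

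$$Q_x(d)=\frac{\operatorname{Var}\,\mathbb E[d\mid\text{nest}]}{\sigma_{\rm outer}}+\frac{\mathbb E\operatorname{Var}[d\mid\text{nest}]}{\sigma_{\rm inner}}.$$

Its ratio is therefore at most the quotient of its larger and smaller elasticity.

By (1), the marginal return on a bid is $\partial_kU/(p_k\,m(x_k))$. This suggests the operator

$$F_{nk}(x)=B_n\,\frac{\partial_kU_n(x_n)\,(1-x_{nk}/r)}{\sum_lx_{nl}\,\partial_lU_n(x_n)\,(1-x_{nl}/r)}.\tag{4}$$

It satisfies $F_n\cdot x_n=B_n$ and tends to the operator of [10] as $r\to\infty$. Payoffs are concave in own bids. Hence a symmetric profile with positive bids is a Nash equilibrium exactly when $F_{nk}(x)=p_k$ for all $n$ and $k\in\mathcal K_n$. Its allocation then solves the VI

$$\langle F(x),y-x\rangle\le0\qquad\text{for all }y\in\mathcal C .$$

### 5.2 Test for Monotonicity

**Theorem 3.** *If every utility has elasticity ratio at most $\kappa_r$, then $\langle F(x)-F(x'),x-x'\rangle<0$ for all distinct positive $x,x'\in\mathcal C$.*

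*Proof.* Appendix A.5.

**Theorem 4.** *Suppose that every utility has elasticity ratio at most $\kappa_r$.*

- *The game has exactly one symmetric Nash equilibrium, and all its bids are positive.*
- *Suppose also that each $\nabla\log U_n$ can be evaluated to any precision in polynomial time, and that the input includes the bounds $\underline\sigma$. Then an $\eta$-Nash equilibrium can be computed in time polynomial in the input size and $\log(1/\eta)$.*

*Proof.* Appendix A.6.

Monotonicity is only a sufficient condition, so another method might conceivably reach beyond $\kappa_r$. The next result excludes this.

**Theorem 5.** *Fix $r\ge2$ and $\kappa>\kappa_r$. Computing an $N^{-8}$-Nash equilibrium is PPAD-hard in markets where every utility has elasticity ratio at most $\kappa$. This holds even when every utility is CES or two-level CES on at most four goods.*

*Proof.* Appendix A.7.

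## 6 Decentralized Learning of Nash Equilibrium

We now insert (4) into the continuous-time trading post dynamics of [10]. Buyers of the same type start from the same positive bids and follow

$$\dot b_{nk}=b_{nk}\big(F_{nk}(x)-p_k\big),\qquad p_k=\sum_nb_{nk},\qquad x_{nk}=\frac{b_{nk}}{p_k}.\tag{5}$$

A buyer needs only the prices, her own holdings and her own marginal utilities. As in [10], budgets are met in the limit and need not be met along the path.

**Theorem 6.** *If every utility has elasticity ratio at most $\kappa_r$, every trajectory of (5) converges to the symmetric Nash equilibrium.*

*Proof.* Appendix A.8.

## 7 Numerical Illustration

The table evaluates the three closed-form quantities.

| Copies $r$ | Fee threshold $\epsilon_r$ | Gain bound at the CE, $\eta_r$ | Ratio threshold $\kappa_r$ |
|---|---|---|---|
| 2 | 1 | 0.1716 | 33.97 |
| 3 | 0.5 | 0.1010 | 97.99 |
| 5 | 0.25 | 0.0557 | 322.0 |
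| 10 | 0.111 | 0.0263 | 1442.0 |

For example, two-level CES preferences with elasticities $0.2$ and $5$ have ratio $25$. They fall within Theorems 4 and 6 as soon as each buyer has one identical competitor.

## 8 Conclusion

We have shown that arbitrarily small market power can make the Nash equilibria of an Eisenberg–Gale market intractable. The competitive equilibrium attains exactly the smallest tractable fee, and the smallest tractable Nash error up to a constant factor. For smooth preferences, the VI approach succeeds up to the elasticity ratio $\kappa_r$, which is also where PPAD-hardness begins.

We have not determined the best constant between $c_0/r$ and $1/(4(r-1))$. Our uniqueness and learning results concern symmetric profiles, and Theorem 6 gives no rate. Extending the positive results to social influence is also open.

## A Appendix

### A.1 Proof of Lemma 1

A Pure-Circuit instance asks for values in $\{0,1,\bot\}$ on nodes, each of which is the output of exactly one gate. The nodes of a gate are distinct, and the gates are:

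- NOT negates a Boolean input.
- NOR outputs $0$ if some input is $1$, and outputs $1$ if both inputs are $0$.
- PURIFY has two outputs, at least one of which is Boolean. If its input is Boolean, both outputs equal it.

The problem is PPAD-hard with in- and out-degrees at most two [11, Corollary 2.3].

For the output of NOT take $\ell=\frac12-y_{v'}$, and for NOR take $\ell=\frac12-y_{v'}-y_{v''}$. For the outputs of PURIFY take $y_{v'}-\frac13$ and $y_{v'}-\frac23$. Decode $y\ge\frac{19}{20}$ as $1$, $y\le\frac1{20}$ as $0$, and everything else as $\bot$.

Whenever a gate prescribes an output, the corresponding $\ell$ has the right sign and absolute value above $\frac1{10}$. For PURIFY with an arbitrary input, the first function is at least $\frac16$ or the second is at most $-\frac16$. So one output is Boolean. ∎

### A.2 Proof of Theorem 1

The Eisenberg–Gale program maximizes $\sum_nB_n\log U_n(x_n)$ over $\mathcal C$. Its dual minimizes

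$$\sum_kp_k+\sum_nB_n\Big(\log\frac{B_n}{e_n(p)}-1\Big),$$

and the two values are equal. With $S_n=p\cdot x_n$, the duality gap is

$$\sum_nB_n\Big(\frac{S_n}{B_n}-1-\log\frac{S_n}{B_n}\Big)+\sum_nB_n\log\frac{S_n}{e_n(p)\,U_n(x_n)},$$

and every summand is nonnegative.

For small $\nu$, restricting to $x\in\mathcal C_\nu$ and $p\in[\nu,\mathcal B+\nu]^K$ changes the two values by at most $2N\nu\mathcal B$ and $K\nu$. The functions $\log U_n$ and $\log e_n$ are $1$-Lipschitz in logarithmic coordinates for the maximum norm, by monotonicity and homogeneity. So the ellipsoid method [17] solves both programs to exponential precision in polynomial time. After scaling $p$ down slightly, we obtain, in time polynomial in the input size and $\log(1/\xi)$, positive rational $x\in\mathcal C$ and $p$ with

$$p\cdot x_n\le B_n,\qquad U_n(x_n)\ge(1-\xi)\,B_n/e_n(p).$$

Let every buyer of type $n$ bid $p_kx_{nk}$. This yields the prices $p$ and the bundles $x_n\le\mathbf 1$. Consider a buyer who deviates from $x$ to $x'$. Since $U(x')\le p\cdot x'/e(p)$, it suffices to bound $p\cdot x'$.

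*With fee $\epsilon_r$.* By (1), increasing a holding costs at least $p_k$ per unit. Decreasing it releases at most $(1+\epsilon_r)p_k$ per unit. So (2) gives $(1+\epsilon_r)\,p\cdot(x'-x)\le B-p\cdot x$, whence $p\cdot x'\le B$.

*Without a fee.* By (1),

$$p_k(x'_k-x_k)-(b'_k-b_k)=p_k\,\frac{(x_k-x'_k)\,x'_k}{r-x'_k}\le p_kx_k\max_{0\le t\le1}\frac{t(1-t)}{r-t}=\eta_r\,p_kx_k .$$

Summing gives $p\cdot x'\le(1+\eta_r)B$. Taking $\xi$ to be a small multiple of $\eta$ completes the proof. ∎

### A.3 A Lemma on Unused Money

In this subsection we allow $rc_k$ units of good $k$, which is only a change of units. Then (1) holds with $m_k(t)=1/(1-t/(rc_k))$. For bundles $z$ and $\xi$, define

$$C(\xi;z)=\sum_kp_k\,(\xi_k-z_k)\,m_k(\xi_k)\,\big(1+\epsilon\,\mathbb 1[\xi_k>z_k]\big).$$

**Lemma 2.** *Consider an $(\epsilon,\eta)$-equilibrium with $\epsilon\le1$ and $0<\eta\le\frac18$, in which every good has at least two positive bids. Let a buyer have budget $B$ and bundle $x$. Suppose that $z\le x$, $U(\xi)\ge U(x)$, $p\cdot\xi\le2B$, and $\xi_k\le0.6\,rc_k$ for all $k$. Then*

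$$B-p\cdot z-C(\xi;z)\le128\,\eta B.$$

*In particular, if $\xi=z$ satisfies these conditions, then $B-p\cdot z\le128\,\eta B$.*

*Proof.* By (1) and (2), the buyer can reach a bundle $\xi'$ exactly when $C(\xi';x)\le B-p\cdot x$. She cannot reach $\xi'=(1+2\eta)\xi$, because its utility exceeds $(1+\eta)U(x)$.

For $\xi_k\le\frac34rc_k$, the $k$th term of $C(\cdot\,;x)$ has slope at most $(1+\epsilon)p_km_k^2\le32p_k$. Therefore

$$B-p\cdot x<C(\xi';x)\le C(\xi;x)+128\,\eta B.$$

Finally, the $k$th term of $C(\xi;\cdot)$ has slope at most $-p_k$. So $C(\xi;x)\le C(\xi;z)-p\cdot(x-z)$, and the claim follows. ∎

### A.4 Proof of Theorem 2

Set

$$\epsilon=(1-\delta)\epsilon_r,\qquad\gamma=\theta\delta,\qquad\mu=\gamma^2\epsilon_r,\qquad\eta=\gamma^3\epsilon_r,$$

where $\theta$ is a sufficiently small absolute rational constant, and let $c_0=\theta^3$. Constants in $O(\cdot)$ are absolute and do not depend on $\theta$. We write $\bar i=1-i$.

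**The market.** Take a threshold system. Each node $v$ has four goods $(v,s,i)$, with *side* $s\in\{0,1\}$ and *index* $i\in\{0,1\}$. It also has two types $(v,i)$, each with budget $1$. One unit of activity $j\in\{0,1\}$ of type $(v,i)$ requires

$$1\text{ of }(v,\bar j,i),\qquad1-\gamma\text{ of }(v,j,i),\qquad\gamma\text{ of }(v,j,\bar i).$$

So activity $j$ spreads the requirement on side $j$ over two goods. We add two kinds of small *loads*.

- Both activities need a further $\mu|\chi_v|$ of $(v,1,i)$ if $\chi_v>0$, and of $(v,0,i)$ otherwise.
- For each edge $v\to v'$, activity $1$ needs $\mu$ of $(v',1,i)$ if $\chi_{v'v}=1$, and of $(v',0,i)$ otherwise.

Each type uses at most six goods. Each good is used by at most four types, so all prices are at most $4$.

Fix an $(\epsilon,\eta)$-equilibrium. Utilities are positive and every good is indispensable to $r\ge2$ buyers, so every good has two positive bids. For each buyer choose optimal activity levels $t_0,t_1$. Her utility is $u=t_0+t_1$, and she uses the bundle $z=t_0w^0+t_1w^1$.

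**Step 1: utilities and prices.** Fix $v$, write $p_{si}$ for the price of $(v,s,i)$, and put $P_i=p_{0i}+p_{1i}$. Both activities of type $(v,i)$ cost $P_i+O(\gamma)$.

The worst-off buyer of this type has $u\le1/(1-\gamma)$, by the supply constraint. Her used bundle is at most $1.2\le0.6r$ in each coordinate, so Lemma 2 gives $p\cdot z\ge1-O(\eta)$. Hence $P_i\ge1-O(\gamma)$.

Every buyer has $p\cdot z\le1$, so every buyer has $u\le1+O(\gamma)$. Lemma 2 now applies to all of them and gives $p\cdot z=1-O(\eta)$. In particular, each buyer wastes goods of value $O(\eta)$. Let $\operatorname{slack}_k=1-\frac1r\sum_az_{ak}\ge0$. Then

$$p_k\operatorname{slack}_k=O(\eta)\qquad\text{for every good }k.\tag{6}$$

Each buyer of another type spends only $O(\gamma)$ on the goods $(v,\cdot,i)$, so $P_i\le1+O(\gamma)$. We conclude that

$$P_i=1+O(\gamma),\qquad u=1+O(\gamma)\ \text{ for every buyer}.\tag{7}$$

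Let $T_{ij}$ be the average of $t_j$ over the buyers of type $(v,i)$. Define

$$y_v=\frac{T_{01}+T_{11}}{\sum_{i,j}T_{ij}} .$$

These numbers can be computed in polynomial time. We show that $y$ solves the threshold system. Suppose that $\ell_v(y)\ge\frac1{10}$. The opposite case follows by exchanging the sides and the activities, since Steps 3 and 4 use only the size of the loads.

**Step 2: a good on side 0 is cheap.** Per buyer, the use of $(v,s,i)$ is

$$T_{i0}+T_{i1}-\gamma\,(T_{is}-T_{\bar is})+\text{loads},\qquad0\le\text{loads}=O(\mu).\tag{8}$$

When we sum over $i$, the terms in $\gamma$ cancel. So the two sides differ only in their loads, and (7) gives

$$\sum_i\big(\operatorname{slack}_{(v,0,i)}-\operatorname{slack}_{(v,1,i)}\big)=2\mu\big(\ell_v(y)+O(\gamma)\big)\ge\frac\mu{10}.$$

Some good on side $0$ therefore has slack at least $\mu/20$. By (6),

$$\min(p_{00},p_{01})=O(\eta/\mu)=O(\gamma).$$

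**Step 3: one type adopts activity 1.** Let $W_i=(p_{1i}-p_{0i})-(p_{1\bar i}-p_{0\bar i})$. Since $W_0=-W_1$, we can choose $i$ with $W_i\ge0$. By (7), $W_i=2(p_{0\bar i}-p_{0i})+O(\gamma)$. Together with Step 2 and (7), this yields

$$p_{0i}=O(\gamma),\qquad p_{1i}=1+O(\gamma),\qquad p_{1\bar i}\le1+O(\gamma).\tag{9}$$

Take any buyer of type $(v,i)$ and let $\xi=uw^1$, so that $\xi-z=t_0(w^1-w^0)$. On $[0,0.6r]$ we have $m'=O(\epsilon_r)$. Hence $m(\xi_k)=1+\epsilon_r+O(\gamma\epsilon_r)$ on the two goods $(v,\cdot,i)$, and $m(\xi_k)=1+O(\gamma\epsilon_r)$ on the others. The change in loads contributes $O(\mu)=O(\gamma^2\epsilon_r)$ per unit switched. Therefore $-C(\xi;z)\ge t_0\gamma\Delta$, where

$$\begin{aligned}
\Delta&=(1+\epsilon_r)\,p_{1i}-(1+\epsilon)\,p_{1\bar i}-(1+\epsilon)(1+\epsilon_r)\,p_{0i}+p_{0\bar i}-O(\gamma\epsilon_r)\\
&\ge W_i+\epsilon_r\,p_{1i}-\epsilon\,p_{1\bar i}-3\epsilon_r\,p_{0i}-O(\gamma\epsilon_r).
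\end{aligned}$$

By (9), $\Delta\ge\epsilon_r(\delta-O(\gamma))\ge\delta\epsilon_r/2$. This is where we use that the fee is below $\epsilon_r$. Lemma 2 gives $t_0\gamma\Delta\le128\eta$, so $t_0\le256\gamma^2/\delta=O(\gamma)$. Thus $T_{i0}=O(\gamma)$.

**Step 4: the other type follows.** Put $d_s=T_{is}-T_{\bar is}$ and $u_i=T_{i0}+T_{i1}$, so that $u_i-u_{\bar i}=d_0+d_1$. By (6) and (9), good $(v,1,i)$ has slack $O(\eta)$. Applying (8) to this good and to both goods on side $0$ gives

$$u_i-\gamma d_1\ge1-O(\mu),\qquad u_i-\gamma d_0\le1,\qquad u_{\bar i}+\gamma d_0\le1 .$$

The first and second inequalities give $d_0-d_1\ge-O(\mu/\gamma)$. The first and third give $(1-\gamma)(d_0+d_1)\ge-O(\mu)$. Hence $d_0\ge-O(\gamma)$, and so $T_{\bar i0}=O(\gamma)$.

It follows that $y_v\ge1-O(\gamma)\ge\frac{19}{20}$. Lemma 1 completes the proof. ∎

### A.5 Proof of Theorem 3

We use the Kantorovich inequality. If $A$ is self-adjoint with spectrum in $[a,b]\subset(0,\infty)$, then

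$$\langle w,Aw\rangle\ge\frac{2\sqrt{ab}}{a+b}\,\|w\|\,\|Aw\|.\tag{10}$$

It follows from $\langle(A-a)w,(b-A)w\rangle\ge0$ and the inequality of means.

Fix a type and a bundle $0<x\le\mathbf 1$. It suffices to show that $\langle\dot F,\dot x\rangle<0$ in every direction $\dot x_k=x_kd_k$ with $d\ne0$. We can then integrate along segments and sum over types.

Work in $L^2(s)$, and let $R$ be the self-adjoint operator of the form $Q_x$. Then $\frac d{dt}\log\partial_kU=-(Rd)_k$. Homogeneity gives $R\mathbf 1=0$. On $\mathbf 1^\perp$, the spectrum of $R$ lies in $[1/\overline\sigma,1/\underline\sigma]$.

Put $h_k=1-x_k/r$ and $\tau_k=x_k/(r-x_k)\in(0,1]$. Let $\mathbb E'$ be expectation under the probability vector $F_kx_k/B$, which is proportional to $s_kh_k$. Differentiating (4) gives

$$\frac d{dt}\log F=-Rd-\tau d-\mathbb E'[d-Rd-\tau d].$$

With $\bar d=\mathbb E'd$ and $w=d-\bar d\,\mathbf 1$, we obtain

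$$-\frac1B\langle\dot F,\dot x\rangle=\mathbb E'[w\,Rw]+\Big(\mathbb E'[\tau w^2]+\bar d\;\mathbb E'[\tau w]+\bar d^{\,2}\Big).$$

Since $\tau\le1$, the bracket is at least $\frac12(\mathbb E'[\tau w^2]+\bar d^{\,2})>0$. The first term is a positive multiple of $\langle hw,Rw\rangle_s$. It remains to show that this is nonnegative when $w\ne0$.

Because $\mathbb E'w=0$, the vector $hw$ lies in $\mathbf 1^\perp$. Let $w_0\neq0$ be the projection of $w$ onto $\mathbf 1^\perp$. Then $Rw=Rw_0$, $\langle hw,w_0\rangle_s=\langle hw,w\rangle_s$, and $\|w_0\|_s\le\|w\|_s$.

Set $\zeta_r=1/(2r-1)$. Multiplication by $h$ has spectrum in $[1-1/r,1]$, so (10) gives

$$\cos\angle(hw,w_0)\ge\sqrt{1-\zeta_r^2}.$$

Applying (10) to $R$ gives

$$\cos\angle(w_0,Rw_0)\ge\frac{2\sqrt{\kappa_r}}{1+\kappa_r}=\zeta_r .$$

The two angles sum to at most $\arcsin\zeta_r+\arccos\zeta_r=\pi/2$. Hence $\langle hw,Rw_0\rangle_s\ge0$. ∎

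### A.6 Proof of Theorem 4

**From the VI to bids.** Suppose that $x\in\mathcal C_\nu$, $N\nu\le\frac12$, and $\langle F(x),y-x\rangle\le\xi$ for all $y\in\mathcal C_\nu$. Put $p_k=\max_nF_{nk}(x)$. Choose $y$ to give as much of each good as possible to a maximizing type. This yields $(1-N\nu)\sum_kp_k\le\mathcal B+\xi$. Hence

$$\sum_{n,k}(p_k-F_{nk})\,x_{nk}=\sum_kp_k-\mathcal B\le\xi':=2(\xi+N\nu\mathcal B).\tag{11}$$

Let $\beta=\xi'/\min_nB_n$, and let type $n$ bid $p_kx_{nk}/(1+\beta)$. These bids are within budget and produce the allocation $x$. They leave at most $\beta B_n/(1+\beta)$ unspent.

Consider a deviation to $x'_n$, and write $m_k=m(x_{nk})\in[1,2]$. Since $m$ is increasing, (1) gives $\sum_kp_km_k(x'_{nk}-x_{nk})\le\beta B_n$. Using $F_{nk}\le p_k$ and (11),

$$\sum_kF_{nk}m_k\,x'_{nk}\le\sum_kF_{nk}m_k\,x_{nk}+3\beta B_n .$$

The vector $(F_{nk}m_k)_k$ is proportional to $\nabla U_n(x_n)$, and the sum on the right is at least $B_n$. By concavity and homogeneity, $U_n(x'_n)\le\nabla U_n(x_n)\cdot x'_n\le(1+3\beta)U_n(x_n)$. So the profile is a $3\beta$-Nash equilibrium. Rounding $p$ upwards to a rational vector only adds the rounding error to $\xi'$.

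**The algorithm.** We use the following result [1, 20]. Let $F$ be monotone on a rational polytope, bounded and Lipschitz with constant $\Lambda$, and computable to any precision in polynomial time. Then a point with $\max_y\langle F(x),y-x\rangle\le\xi$ can be found in time polynomial in the size of the polytope and $\log(\Lambda/\xi)$.

Here $F_{nk}=B_ns_kh_k/(x_k\sum_ls_lh_l)$. By (3), the shares $s$ are Lipschitz in $\log x$ with constant $O(1+1/\underline\sigma)$. So on $\mathcal C_\nu$ we may take $\Lambda$ polynomial in $1/\nu$, $1/\underline\sigma$, $\mathcal B$, $N$ and $K$. Theorem 3 gives monotonicity. Choosing $\nu$ and $\xi$ so that $3\beta<\eta$ proves the second claim.

**Behavior at the boundary.** Let $U(x)>0$, and suppose that the set $A$ of zero coordinates of $x$ is nonempty. Put $\psi(t)=U(x+t\mathbf 1_A)$. At $x+t\mathbf 1_A$, the total share of $A$ is $s(A)=t\psi'/\psi$, which tends to $0$ with $t$ by concavity and continuity. Definition 2 with $d=\mathbf 1_A$ gives

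$$-\frac{t\psi''}{\psi'}\ge\frac{1-s(A)}{\overline\sigma}.$$

Hence $\psi'(t)\to\infty$ as $t\to0$.

**Existence.** By continuity, the VI on $\mathcal C_\nu$ has an exact solution $x^\nu$. By the estimate preceding (11), $F_{nk}(x^\nu)\le2\mathcal B$, and so $\partial_k\log U_n(x^\nu_n)\le4\mathcal B/B_n$.

Let $x^*$ be a limit point as $\nu\to0$. The supergradient inequality for $\log U_n$ shows that $U_n(x^*_n)>0$ and that $\log U_n$ has a finite supergradient at $x^*_n$. By the previous paragraph, $x^*$ is positive. Along the subsequence, the constraints $x\ge\nu$ are therefore eventually inactive. Then $F_{nk}(x^\nu)$ does not depend on $n$, and we have a symmetric Nash equilibrium.

**Uniqueness.** Suppose that a buyer in a symmetric Nash equilibrium holds none of a nonempty set $A\subset\mathcal K_n$. By shrinking her other bids, she can obtain at least $(1-O(t))(x+t\mathbf 1_A)$. For small $t$ this is an improvement, because $\psi'(0^+)=\infty$.

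Thus every symmetric equilibrium has positive bids and satisfies $F_{nk}(x)=p_k$. Two such equilibria have $\langle F(x)-F(x'),x-x'\rangle=0$. Theorem 3 gives $x=x'$, and then $p=p'$. ∎

### A.7 Proof of Theorem 5

We may assume that $\kappa$ is rational. By taking disjoint copies of the threshold system, we may also assume that $N$ is as large as needed. Constants in $O(\cdot)$ depend on $r$, $\kappa$ and the fixed choices below, but not on the instance. We use general supplies $rc_k$, as in A.3.

**An indefinite matrix.** For a small rational $f>0$, put

$$h_C=1-\frac1{r(1+f)},\qquad h_S=1-\frac fr,\qquad\zeta=\frac{h_S-h_C}{h_S+h_C},\qquad G=\begin{pmatrix}1&-\zeta\kappa\\-\zeta&\kappa\end{pmatrix}.$$

As $f\to0$, $\zeta$ tends to $1/(2r-1)$. Since $\kappa>\kappa_r$, we can fix $f$ so that $\zeta(1+\kappa)>2\sqrt\kappa$. The symmetric part of $G$ then has negative determinant.

So there are independent vectors $e,e'$ with $e^\top Ge=e'^\top Ge'=0$. Let $g=e^\top Ge'$ and $g'=e'^\top Ge$. We have $g+g'\ne0$ because the symmetric part is nonsingular, and $g-g'\ne0$ because $G$ is not symmetric. Hence there are real numbers $\rho,\rho'$ with $\rho(g,g')+\rho'(g',g)=(1,0)$.

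For each edge $v'\to v$, introduce two maps into $\mathbb R^2$:

$$L(y)=-\chi_{vv'}\,\rho\,y_v\,e+y_{v'}\,e',\qquad \tilde L(y)=-\chi_{vv'}\,\rho'\,y_v\,e'+y_{v'}\,e .$$

For each node $v$, introduce two more, with $\chi_v$ in place of $\chi_{vv'}$ and the constant $1$ in place of $y_{v'}$. Call all these affine maps $L_j$. By the choice of $\rho$ and $\rho'$,

$$-\sum_j\big(L_j(y')-L_j(y)\big)^\top G\,L_j(y)=\sum_v(y'_v-y_v)\,\ell_v(y).\tag{12}$$

Each variable occurs in at most ten maps, and the coefficients come from a fixed finite set. We round them to rationals so that, on $[0,1]^V$, the coefficient of each $y'_v-y_v$ in (12) changes by at most $\frac1{40}$.

**The market.** Each node has two goods $v^+,v^-$. Each map $L_j$ has four *port* goods $C^\pm,S^\pm$. Fix a small rational $\omega>0$. For $y\in[0,1]^V$ and $(\alpha,\beta)=L_j(y)$, define nominal prices $p(y)$ by

$$p_{v^+}=y_v,\qquad p_{v^-}=1-y_v,\qquad p_{C^\pm}=h_C\big(1\pm\omega(\alpha+\beta)\big),\qquad p_{S^\pm}=h_S\big(1\pm\omega(\alpha-\beta)\big).$$

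For small $\omega$, the port prices lie in $[\frac14,2]$. There are three kinds of types, each with a base bundle $w_n$.

- The *node* type of $v$ has one unit each of $v^+$ and $v^-$.
- The *probe* type of $L_j$ has one unit of each of its four ports.
- The *link* type of a port $k$ has $\nu_k$ units of $k$, where $\nu_k=f$ for a $C$-port and $\nu_k=1/f-1$ for an $S$-port. Let $\phi_{kv}$ be the coefficient of $y_v$ in $p_k(y)$. The link also has $\nu_k|\phi_{kv}|$ units of $v^-$ if $\phi_{kv}>0$, and of $v^+$ if $\phi_{kv}<0$.

In each case $p(y)\cdot w_n$ is positive and independent of $y$. We take this number as the budget $B_n$. The supplies are $c=\sum_nw_n$. Thus $m_k(1)=1/h_C$ on $C$-ports and $m_k(1)=1/h_S$ on $S$-ports. Each good is used by boundedly many types, so all prices are $O(1)$.

Set $\lambda=N^{-4}$, $\eta=\lambda^2$ and $\tau=\sqrt{\lambda N}=N^{-3/2}$. Let $M_\sigma$ be the power mean with exponent $1-1/\sigma$. A probe has the two-level CES utility

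$$U=M_\lambda(X_+,X_-),\qquad X_\pm=M_{\kappa\lambda}(x_{C^\pm},x_{S^\pm}).$$

Its elasticity ratio is at most $\kappa$, and it is within a factor $1+O(\lambda)$ of $\min_kx_k$.

A node or link has as its utility the power mean, with exponent $-1/\eta$, of the numbers $x_k/w_{nk}$ over the goods in its base bundle. This is a CES utility within a factor $1+O(\eta)$ of the Leontief utility $\min_kx_k/w_{nk}$. By robustness, it suffices to analyze an $O(\eta)$-Nash equilibrium in which nodes and links are exactly Leontief. Every good is indispensable to $r\ge2$ buyers, so it has two positive bids.

**Step 1: prices are nearly nominal.** The profile is an $O(\lambda)$-Nash equilibrium of the market in which probes are Leontief too. Let $\bar u_a=\min_kx_{ak}/w_{nk}$ for a buyer $a$ of type $n$, and let $\pi_n=p\cdot w_n$.

The worst-off buyer of type $n$ has $\bar u_aw_n\le c$, so Lemma 2 gives her $\bar u_a\pi_n\ge(1-O(\lambda))B_n$. Every buyer has $\bar u_a\pi_n\le B_n$. Hence, for all buyers,

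$$(1-O(\lambda))B_n\le\bar u_a\pi_n\le B_n .$$

Value the inequality $\frac1r\sum_a\bar u_aw_n\le c$ at any nominal price vector. This gives $\sum_nB_n^2/\pi_n\le(1+O(\lambda))\mathcal B$. Also $\sum_n\pi_n=p\cdot c\le\mathcal B$. Therefore

$$\sum_n\frac{(B_n-\pi_n)^2}{\pi_n}=O(\lambda N),$$

and so $\pi_n=B_n+O(\tau)$ and $\bar u_a=1+O(\tau)$.

Define $y_v=p_{v^+}/(p_{v^+}+p_{v^-})$. The estimates for the node types, and then for the link types, show that $p=p(y)+O(\tau)$ in every coordinate. Port prices are bounded away from zero, and a probe buyer holds goods of value only $O(\lambda)$ beyond $\bar u_aw_n$. So her holdings satisfy

$$x_{ak}=\bar u_a+O(\lambda)=1+O(\tau).\tag{13}$$

**Step 2: the demand of a probe.** A probe buyer's four bids are of order one. By (3), her log-utility has second derivatives $O(1/\lambda)$ in her bids, throughout a neighborhood of fixed size. Consider moving $\sqrt{\eta\lambda}$ of money between two goods. The equilibrium condition shows that the four marginal returns

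$$\frac{\partial_kU}{U\,p_k\,m_k(x_k)}$$

agree up to $O(\sqrt{\eta/\lambda})=O(\tau)$.

Put $q=4\nabla U$. Euler's identity and (13) give $\sum_kq_k=4+O(\lambda)$. Combining this with Step 1 and the values of $m_k(1)$, we get

$$q_{C^\pm}=1\pm\omega(\alpha+\beta)+O(\tau),\qquad q_{S^\pm}=1\pm\omega(\alpha-\beta)+O(\tau),$$

where $(\alpha,\beta)=L_j(y)$.

Let $q_\pm=(X_\pm/U)^{-1/\lambda}$. For a good $k$ in nest $\pm$, differentiating $U$ gives $q_k=q_\pm\,(x_k/X_\pm)^{-1/(\kappa\lambda)}$. Equivalently,

$$x_k/U=(q_k/q_\pm)^{-\kappa\lambda}\,q_\pm^{-\lambda}.$$

Euler's identity within the nest gives $q_\pm=\frac12(q_{C^\pm}+q_{S^\pm})+O(\lambda)=1\pm\omega\alpha+O(\tau)$. Consequently $x/U=\mathbf 1+\lambda\,(g^j(y)+O(\tau))$, where

$$\begin{aligned}
g^j_{C^\pm}&=-\kappa\log\frac{1\pm\omega(\alpha+\beta)}{1\pm\omega\alpha}-\log(1\pm\omega\alpha),\\
g^j_{S^\pm}&=-\kappa\log\frac{1\pm\omega(\alpha-\beta)}{1\pm\omega\alpha}-\log(1\pm\omega\alpha).
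\end{aligned}$$

**Step 3: market clearing gives a VI.** Let $z_a=\bar u_aw_n$ for node and link buyers, and $z_a=x_a$ for probe buyers. Lemma 2, now with accuracy $O(\eta)$, gives $p\cdot z_a=B_n-O(\eta)$.

Fix $y'\in[0,1]^V$ and put $\varrho_a=(p(y')\cdot z_a)/(p\cdot z_a)=O(1)$. Valuing $\frac1r\sum_az_a\le c$ at $p(y')$ gives

$$\frac1r\sum_aB_n\log\varrho_a\le\frac1r\sum_aB_n(\varrho_a-1)\le O(\eta N),$$

where $n$ denotes the type of $a$. For node and link buyers, $\varrho_a=B_n/\pi_n$. For probe buyers, Steps 1 and 2 give

$$B_n\log\varrho_a=B_n\log\frac{B_n}{\pi_n}+\lambda\Big(g^j(y)\cdot\big(p(y')-p(y)\big)+O(\tau)\Big).$$

Moreover, $\sum_nB_n\log(B_n/\pi_n)\ge\sum_n(B_n-\pi_n)\ge0$. Dividing by $\lambda$, we obtain

$$\sum_jg^j(y)\cdot\big(p(y')-p(y)\big)\le O(N\tau+N\eta/\lambda)=O(N^{-1/2}).\tag{14}$$

**Step 4: decoding.** In the following expansions, the constants do not depend on $\omega$. We have

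$$g^j_{C^\pm}=\mp\omega(\alpha+\kappa\beta)+O(\omega^2),\qquad g^j_{S^\pm}=\mp\omega(\alpha-\kappa\beta)+O(\omega^2).$$

Write $(\alpha',\beta')=L_j(y')-L_j(y)$. Up to $O(\omega^3)(|\alpha'|+|\beta'|)$, the $j$th term of (14) equals

$$-2\omega^2\big[h_C(\alpha'+\beta')(\alpha+\kappa\beta)+h_S(\alpha'-\beta')(\alpha-\kappa\beta)\big]=-2\omega^2(h_C+h_S)\,(\alpha',\beta')\,G\begin{pmatrix}\alpha\\\beta\end{pmatrix}.$$

Let $y'$ differ from $y$ only at $v$, so that at most ten terms are nonzero. If the constant $\omega$ is small enough, (12) and (14) give

$$(y'_v-y_v)\,\ell_v(y)\le\tfrac1{20}\,|y'_v-y_v|+O(N^{-1/2}),$$

where the last constant may depend on $\omega$.

If $\ell_v(y)\ge\frac1{10}$, take $y'_v=1$ to get $1-y_v=O(N^{-1/2})$. If $\ell_v(y)\le-\frac1{10}$, take $y'_v=0$ to get $y_v=O(N^{-1/2})$. For large $N$, the point $y$ solves the threshold system, and Lemma 1 completes the proof. ∎

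### A.8 Proof of Theorem 6

Let $(x^*,p^*)$ be the equilibrium of Theorem 4, and put $\bar F_k=\sum_nx_{nk}F_{nk}(x)$. From (5),

$$\dot x_{nk}=x_{nk}\,(F_{nk}-\bar F_k),\qquad\dot p_k=p_k\,(\bar F_k-p_k).$$

As in [10], consider $\Phi(x)=\sum_{n,k}x^*_{nk}\log(x^*_{nk}/x_{nk})$. Since $x^*$ is positive, the sublevel sets of $\Phi$ are compact sets of positive allocations. Using $\langle F(x^*),x-x^*\rangle=0$ and Theorem 3,

$$\dot\Phi=\langle F(x),x-x^*\rangle=\langle F(x)-F(x^*),x-x^*\rangle<0\qquad\text{for }x\ne x^*.$$

So trajectories exist for all time and $x\to x^*$. Then $\bar F_k\to p^*_k>0$, and the logistic equation for $p_k$ gives $p_k\to p^*_k$. Hence the bids $b_{nk}=p_kx_{nk}$ converge to the equilibrium bids. ∎
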